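# A Short Proof of Support Recovery in Heteroscedastic Stochastic Dynamical Systems, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal graph of a stochastic differential equation (SDE) with known drift and multiplicative noise can be estimated by an $\ell_1$-penalized, stabilized quasi-likelihood. The main theorem of Chen, Shi, and Yue (2026) asserts that strictly dual feasible stationary points of this objective contain no false parents and, under a minimum signal condition, miss no true ones. The first assertion has a one-line proof. The second is false as stated, so the theorem cannot be proved at its printed strength. We give a stable system satisfying its hypotheses in which, with high probability, zero is the only stationary point. We then prove both assertions, with the original penalty threshold and signal condition, under a centering condition. This condition holds automatically if the stabilization constant is also added to the squared residuals. It holds for the original loss if that constant is small and the volatility stays away from zero. The proof uses one martingale tail bound and one elementary inequality, which also yields the existence of the required stationary point.

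## 1. Introduction

When the drift of a dynamical system is known, the remaining fluctuations carry information about how its variables interact. Chen et al. (2026) model the noise amplitude of each variable as a sparse linear function of the state. They estimate this function by a penalized Gaussian quasi-likelihood, adding a constant $c>0$ to the fitted variance to keep it positive.

Their analysis of the estimator is long. It involves a Lyapunov equation, covariance decay, mixing inequalities, perturbation of an inverse empirical Hessian, and a cone condition. This suggests the following question.

> *Research Question: How much of this machinery does exact recovery of the parent set require?*

Very little is required, but the statement must first be corrected. *First*, the loss is even, so the origin is always a stationary point. *Second*, adding $c$ only to the fitted variance biases the score. For the large values of $c$ that the theorem prescribes, this bias erases the signal.

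### 1.1 Main Contributions

**The original statement.** We prove its first assertion without any assumptions and disprove its second (Propositions 2 and 3).

**A short proof of the corrected statement.** Theorem 4 gives exact recovery on the event that the trajectory is bounded, once the score is centered. The proof has three steps.

1. Strict dual feasibility places the error on the true support, so no cone condition is needed.
2. The centered score is a martingale, so neither stability nor mixing is needed to bound it.
3. A stationary point is constructed by minimizing over a small ball. Its dual certificate is computed from the reference information matrix, so the empirical Hessian is never inverted.

The proof of Theorem 4 is self-contained. Mixing enters only in Corollary 6, which treats incoherence assumed at the population level.

## 2. Literature Review

**Causal Discovery from Diffusions.** The model and the original estimator are those of Chen et al. (2026). We know of no other proof or correction of their theorem, and we use none of their lemmas. Schwank and Drton (2026) study the different problem of recovering causal mechanisms from steady-state observations.

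**Quasi-likelihood with Vanishing Volatility.** The same degeneracy occurs in linear ARCH models, where the ordinary quasi-likelihood estimator can be inconsistent (Francq and Zakoïan, 2010). Beran and Schützner (2009, Section 3.1) add one constant to both the squared observation and the fitted variance, and note that the score is then a martingale. Our correction is their device. Sparse variance models are studied by Kolar and Sharpnack (2012) and Poignard (2018).

**Support Recovery.** The primal–dual witness method is due to Wainwright (2009). It was applied to neighborhood selection by Ravikumar et al. (2010) and to nonconvex objectives by Loh and Wainwright (2017). Testing stationarity against the estimation error is standard (Loh and Wainwright, 2015), and expansion about a population Hessian appears in Ravikumar et al. (2011).

The closest precedent for our existence argument is Li et al. (2015), who also control third derivatives on a small ball within the true support. Their theorem assumes a convex loss and an incoherent empirical Hessian, so it does not apply directly here.

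## 3. Problem Setup

Let $p\ge2$. As in Chen et al. (2026), the observations follow the Euler–Maruyama scheme for $dX=g(t,X)\,dt+\operatorname{diag}(AX)\,dW$:
$$
X_{k+1}=X_k+h\,g(kh,X_k)+\sqrt h\,\operatorname{diag}(AX_k)Z_{k+1}.
$$
The drift $g$ is known. The vectors $Z_k\sim N(0,I_p)$ are independent of each other and of $X_0$. Let $\mathcal F_k=\sigma(X_0,Z_1,\dots,Z_k)$.

Fix a node $i$. Let $\theta^*$ be row $i$ of $A$, let $S=\operatorname{supp}\theta^*$ be the parent set, and put $s=|S|$ and $\theta_{\min}=\min_{j\in S}|\theta_j^*|$. Subtracting the drift from the $i$th increment and dividing by $\sqrt h$ gives the residual
$$
r_k=a_kz_{k+1},\qquad a_k=\theta^{*\top}X_k,
$$
where $z_{k+1}$ is the $i$th entry of $Z_{k+1}$.

Sums over $k$ run from $0$ to $n-1$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

## 4. Causal Graph Estimation

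For $c,\lambda>0$ and $\kappa\in\{0,c\}$, define $F(\theta)=\ell(\theta)+\lambda\|\theta\|_1$, where
$$
\ell(\theta)=\frac1n\sum_k\phi_k(\theta^\top X_k),\qquad
\phi_k(u)=\frac12\left[\log(u^2+c)+\frac{r_k^2+\kappa}{u^2+c}\right].
$$
The choice $\kappa=0$ gives the *original loss*, and $\kappa=c$ gives the *centered loss*.

**Definition 1.** A point $\hat\theta$ is *stationary* if $\nabla\ell(\hat\theta)+\lambda\hat z=0$ for some $\hat z\in\partial\|\hat\theta\|_1$. It is *certified* if strict dual feasibility also holds, that is, $|\hat z_j|<1$ for all $j\notin S$.

For $\alpha_1>0$ and $\tau\ge0$, the loss has *local restricted strong convexity* $\mathrm{LRSC}(\alpha_1,\tau)$ on a set $U$ if
$$
\Delta^\top\nabla^2\ell(\theta)\Delta\ge\alpha_1\|\Delta\|_2^2-\tau\|\Delta\|_1^2
\quad\text{for all }\theta\in U\text{ and all }\Delta\text{ supported on }S. \tag{1}
$$

Chen et al. (2026) use (1) for all $\Delta\in\mathbb R^p$ on the ball
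$$
\mathbb B=\{\theta:\|\theta\|_2^2\le c/(2K^2)\},
$$
where $K$ is a high-probability bound on $\max_k\|X_k\|_2$. As they do in their error bound, we absorb their factor $r_n\lesssim1$ into $\tau$.

## 5. Main Theoretical Results

We first examine the original statement, then prove the corrected one, and finally discuss the choice of $c$.

### 5.1 The Original Guarantee under Stable SDEs

In our notation, the theorem "Support Recovery Under Stable SDEs" reads as follows.

**Claim (Chen et al., 2026, Section 5.1).** *Let $\kappa=0$ and $g(t,x)=Bx$, where $\|e^{Bt}\|_2\le Me^{\omega t}$ and $2\omega+M^2\|A\|_F^2<0$. Let the graph be sparse, and let $\mathbb EX_0X_0^\top$ be finite and positive definite. Suppose that $Q=\mathbb E\nabla^2\ell(\theta^*)$ satisfies*
$$
\|Q_{S^cS}Q_{SS}^{-1}\|_\infty\le1-\alpha \tag{2}
$$
*for some $\alpha\in(0,1]$. Suppose also that $c\ge9K^2\|\theta^*\|_2^2$ and*
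$$
\lambda\ge\frac{4(2-\alpha)}{\alpha}\frac{8K}{\sqrt c}\sqrt{\frac{2\log p}{n}},\qquad
n\gtrsim\left[\frac{9(2-\alpha)^2K}{\alpha_1^2c(\alpha_1^2+256\tau^2s^2)}\right]^2s^3\log p .
$$
*With probability at least $1-c_1e^{-c_2n\lambda^2}$, and given $\mathrm{LRSC}(\alpha_1,\tau)$ on $\mathbb B$, every certified point $\hat\theta$ satisfies:*

1. $\operatorname{supp}\hat\theta\subseteq S$;
2. $\operatorname{supp}\hat\theta=S$, *provided that*
$$
\alpha_1>16\tau s\quad\text{and}\quad\theta_{\min}\ge\frac{3\sqrt s\,\lambda}{\alpha_1-16\tau s}. \tag{3}
$$

The source uses the largest in-degree in (3) and omits the index $i$ from the estimated parent set. Neither convention affects the next two results.

**Proposition 2 (Certified points).** *For either loss and any data:*

1. *Every certified point is supported on $S$.*
2. *The origin is certified.*
3. *If $\mathrm{LRSC}(\alpha_1,\tau)$ holds on $\mathbb B$ with $\alpha_1>\tau s$, then $\mathbb B$ contains no other certified point.*

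**Proof.** If $\hat\theta_j\ne0$, then $|\hat z_j|=1$, so $j\in S$. Since $\ell$ is even, $\nabla\ell(0)=0$, and $\hat z=0$ certifies the origin. Finally, let $\hat\theta\in\mathbb B$ be certified. Integrating (1) from $0$ to $\hat\theta$ gives
$$
(\alpha_1-\tau s)\|\hat\theta\|_2^2\le\langle\nabla\ell(\hat\theta),\hat\theta\rangle=-\lambda\|\hat\theta\|_1,
$$
so $\hat\theta=0$. ∎

This proves the first assertion of the Claim. It also shows that the second conclusion fails at the origin whenever $S\ne\varnothing$. The next result, proved in Appendix B.4, shows that the hypotheses can be met and that choosing a different stationary point does not help.

**Proposition 3 (Counterexample).** *Let $p=2$, $i=1$, $\kappa=0$, and*
$$
B=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
X_0=\begin{pmatrix}\zeta\\1\end{pmatrix},
$$
*where $\zeta$ is a uniform random sign. Thus $S=\{2\}$. Let $h=1/n$ or $h=1$.*

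*There are choices of $K,c,\alpha_1,\lambda$, with $\alpha=1$, $\tau=0$ and $n\lambda^2\to\infty$, that satisfy the hypotheses of the Claim and (3) for all large $n$. With probability at least $0.99$, we have $\max_k\|X_k\|_2\le K$, inequality (1) holds on $\mathbb B$ in every direction, and the origin is the only stationary point of $F$ in $\mathbb R^2$.*

*For $h=1/n$, the four constants do not depend on $n$. For $h=1$, they are constant multiples of powers of $\log n$, and the observations are independent.*

In particular, the case $h=1$ satisfies the standing mixing assumption of Chen et al. (2026).

### 5.2 Statistical Guarantees under a Centered Score

Proposition 2 settles the case $S=\varnothing$, so assume $s\ge1$. Fix $K,v>0$ and $\alpha\in(0,1]$, and define
$$
w_k=a_k^2+c,\qquad
J=\frac1n\sum_k\frac{2a_k^2}{w_k^2}X_kX_k^\top,\qquad
\eta=\frac{\alpha\lambda\sqrt v}{8K},
$$
$$
\mathcal E=\{\|X_k\|_2\le K\text{ and }w_k\ge v\text{ for all }k<n\}.
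$$
The main case is $\kappa=v=c$. There $\mathcal E$ only says that the trajectory is bounded by $K$, and condition (5) below is automatic.

**Theorem 4 (Support Recovery).** *Let the drift be arbitrary, and let $n\ge32\log p$. Suppose that*
$$
\lambda\ge\frac{4(2-\alpha)}{\alpha}\frac{8K}{\sqrt v}\sqrt{\frac{2\log p}{n}} \tag{4}
$$
*and that the centering condition*
$$
c-\kappa\le\eta v \tag{5}
$$
*holds. There is an event $\Omega$ with $\mathbb P(\Omega)\ge1-4e^{-n\min(\eta,\eta^2)/16}$ such that the following hold on $\Omega\cap\mathcal E$.*

1. *Every certified point is supported on $S$.*

2. *Let $\hat\theta$ be certified, and let $\mathrm{LRSC}(\alpha_1,\tau)$ hold on the segment $[\theta^*,\hat\theta]$ with $\alpha_1>\tau s$. Then*
$$
\|\hat\theta-\theta^*\|_2\le\frac{5\sqrt s\,\lambda}{4(\alpha_1-\tau s)}.
$$
*In particular, (3) implies $\operatorname{supp}\hat\theta=S$.*

3. *Suppose that a symmetric matrix $Q$, possibly data-dependent, satisfies (2), and that for some $\mu>0$,*
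$$
Q_{SS}\succeq\mu I,\qquad
\|J-Q\|_{\max}\le\frac{\alpha\mu}{16s},\qquad
\lambda\le\frac{\alpha\mu^2v^{3/2}}{2^{11}K^3s}. \tag{6}
$$
*Then $\mathrm{LRSC}(7\mu/8,0)$ holds on*
$$
D=\{\theta:\operatorname{supp}\theta\subseteq S,\ \|\theta-\theta^*\|_2\le\rho\},\qquad\rho=2\sqrt s\,\lambda/\mu .
$$
*Moreover, $D$ contains a certified local minimizer of $F$, to which the second statement applies.*

The proof uses two estimates, Lemmas 7 and 8, which are stated in Appendix A and proved in Appendix B.

**Proof.** *The first statement* is part of Proposition 2.

*For the second statement*, let $\Delta=\hat\theta-\theta^*$. It is supported on $S$, so $\|\Delta\|_1\le\sqrt s\|\Delta\|_2$. Stationarity gives
$$
\langle\nabla\ell(\hat\theta),\Delta\rangle\le\lambda\|\Delta\|_1, \tag{7}
$$
and Lemma 7 gives $\|\nabla\ell(\theta^*)\|_\infty\le\alpha\lambda/4$. Integrating (1) along the segment, we obtain
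$$
(\alpha_1-\tau s)\|\Delta\|_2^2
\le\langle\nabla\ell(\hat\theta)-\nabla\ell(\theta^*),\Delta\rangle
\le\tfrac54\lambda\sqrt s\,\|\Delta\|_2. \tag{8}
$$
This is the error bound. Under (3) it gives $\|\Delta\|_\infty<\theta_{\min}$, so no coordinate in $S$ vanishes.

*For the third statement*, Lemma 8 gives, for $\theta\in D$ and $\Delta$ supported on $S$,
$$
\|(\nabla^2\ell(\theta)-Q)\Delta\|_\infty\le\frac{\alpha\mu}{8\sqrt s}\|\Delta\|_2. \tag{9}
$$
Pairing with $\Delta$ and using $Q_{SS}\succeq\mu I$ proves $\mathrm{LRSC}(7\mu/8,0)$ on $D$.

Let $\hat\theta$ minimize $F$ on the compact set $D$, and put $\Delta=\hat\theta-\theta^*$. Moving from $\hat\theta$ toward $\theta^*$ cannot decrease $F$, so (7) holds. Hence (8) gives $\|\Delta\|_2\le10\sqrt s\lambda/(7\mu)<\rho$. The norm constraint is therefore inactive, and $\hat\theta$ satisfies the stationarity equations on $S$. In particular, $\|\nabla_S\ell(\hat\theta)\|_\infty\le\lambda$.

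Write $\nabla\ell(\hat\theta)=Q\Delta+e$. Integrating (9) and adding the score bound gives
$$
\|e\|_\infty\le\frac{\alpha\lambda}4+\frac{\alpha\mu\rho}{8\sqrt s}=\frac{\alpha\lambda}2.
$$
Eliminating $\Delta_S$ yields
$$
\nabla_{S^c}\ell(\hat\theta)=Q_{S^cS}Q_{SS}^{-1}\bigl(\nabla_S\ell(\hat\theta)-e_S\bigr)+e_{S^c}.
$$
By (2), every entry has absolute value at most
$$
(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2=(1-\alpha^2/2)\lambda<\lambda .
$$
Thus $\hat\theta$ is certified. The strict inequality persists near $\hat\theta$, so nearby points satisfy $F(\theta)\ge F(\theta_S,0)\ge F(\hat\theta)$. ∎

**Remark 5 (Comparison with the Claim).** Take $v=c$.

- The penalty threshold (4) and the signal condition (3) are unchanged. Curvature on a segment is weaker than curvature on a ball containing its endpoints. The first two statements need no stability, mixing or incoherence.
- For $\eta\le1$, the bound on $\mathbb P(\Omega^c)$ is $4e^{-c_2n\lambda^2}$ with $c_2=\alpha^2c/(1024K^2)$. In general, (3) gives $\eta\le\eta_0:=\alpha_1\theta_{\min}\sqrt c/(24K)$, and the same form holds with $c_2$ divided by $\max(1,\eta_0)$.
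- The total failure probability includes $\mathbb P(\mathcal E^c)$. The original proof also works on $\mathcal E$, although the Claim does not display this term.
- The upper limit on $\lambda$ is needed only for existence. The original argument imposes one as well, in its Appendix D. Our two limits on $\lambda$ are compatible whenever
$$
n\ge2^{35}\left(\frac{K^2}{\alpha\mu c}\right)^4s^2\log p .
$$

Taking $Q=J$ gives a guarantee under incoherence along the observed path. The next result, proved in Appendix B.3, covers population incoherence.

**Corollary 6 (Population incoherence).** *Let $\kappa=v=c$ and $n\ge32\log p$. Suppose that $Q=\mathbb E\nabla^2\ell(\theta^*)$ satisfies (2), with $\mu=\lambda_{\min}(Q_{SS})>0$, and that $\lambda$ obeys the limits in (4) and (6). Suppose that the strong mixing coefficients of $(X_k)_{k\ge0}$ decay geometrically and that*
$$
\max_{k<n}\mathbb E\bigl[\|X_k\|_2^2\,\mathbf 1\{\|X_k\|_2>K\}\bigr]\le\frac{\alpha\mu c}{16s}.
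$$
*Put $d=\alpha\mu c/(32sK^2)$. Then all three conclusions of Theorem 4 hold with probability at least*
$$
1-\mathbb P(\mathcal E^c)-4e^{-n\min(\eta,\eta^2)/16}-2p^2\exp\left(-\frac{Cnd^2}{1+d\log^2n}\right),
$$
*where $C>0$ depends only on the mixing constants.*

The last term is below any prescribed negative power of $p$ once $n\gtrsim(d^{-2}+d^{-1}\log^2n)\log p$.

### 5.3 The Role of the Stabilization Constant

Condition (5) controls the conditional mean of the score:
$$
\mathbb E[\phi_k'(a_k)X_k\mid\mathcal F_k]=\frac{(c-\kappa)a_k}{w_k^2}X_k .
$$
Chen et al. (2026, Appendix C.2.2) give this term mean zero for $\kappa=0$ by treating $\theta^*$ as the minimizer of the stabilized population risk. The same calculation also uses $\theta^*$ as the coefficient that generates the data. These vectors differ in general, and this is where the proof fails.

Their Section 5.4 reinterprets the theorem as a statement about the stabilized minimizer. This does not avoid Proposition 2, which holds for any target support. Moreover, if $c\ge9K^2\|\theta^*\|_2^2$ and $\|X_k\|_2\le K$, then $a_k^2<c$. The conditional risk
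$$
\tfrac12\left[\log(u^2+c)+\frac{a_k^2}{u^2+c}\right]
$$
is then increasing in $u^2$, so on bounded states the stabilized minimizer is zero.

Theorem 4 offers two remedies. One can center the loss and use any $c>0$. Alternatively, if $a_k^2\ge v$ along the path, one can keep the original loss and take $c\le\eta v$.

Both remedies work in Proposition 3 with $h=1$. There $a_k^2=1$ and $n^{-1}\sum_kX_kX_k^\top\to I$. Take
$$
v=\alpha=1,\qquad K=3\sqrt{\log n},\qquad\lambda=n^{-1/4},\qquad\mu=2(1+c)^{-2},\qquad Q=\mu I .
$$
With either $\kappa=c=1$ or $(\kappa,c)=(0,n^{-1/2})$, conditions (2) and (4)–(6) and the event $\Omega\cap\mathcal E$ hold with probability tending to one. Since $\rho\to0$, the resulting local minimizer has support $\{2\}$.

## 6. Conclusion

Exact recovery fails for the original loss under the prescribed large stabilization constant. Once the score is centered, it follows from a martingale bound and inequality (8). The guarantee is local. We do not show that a given algorithm finds the certified point near $\theta^*$, and any such result must restrict the initialization because the origin remains stationary.

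## Appendix A. Technical Details

**Lemma 7 (Score and Hessian at the true parameter).** *Assume $n\ge32\log p$, (4) and (5). Put $\varepsilon_k=(r_k^2+\kappa)/w_k-1$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le4e^{-n\min(\eta,\eta^2)/16}$ such that, on $\Omega\cap\mathcal E$,*
$$
\Bigl|\frac1n\sum_k\varepsilon_k\Bigr|\le2\eta,\qquad
\|\nabla\ell(\theta^*)\|_\infty\le\frac{\alpha\lambda}4,\qquad
\|\nabla^2\ell(\theta^*)-J\|_{\max}\le\frac{6\eta K^2}{v}.
$$

**Lemma 8 (Hessian near the true parameter).** *On $\Omega\cap\mathcal E$, condition (6) implies (9) for all $\theta\in D$ and all $\Delta$ supported on $S$.*

## Appendix B. Proofs

Writing $V=u^2+c$ and $y_k=r_k^2+\kappa$, differentiation gives
$$
\begin{aligned}
\phi_k'(u)&=\frac{u(V-y_k)}{V^2},\\
\phi_k''(u)&=\frac{c-u^2}{V^2}+\frac{y_k(3u^2-c)}{V^3},\\
\phi_k'''(u)&=\frac{2u(u^2-3c)}{V^3}+\frac{12y_ku(c-u^2)}{V^4}.
\end{aligned} \tag{10}
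$$

### B.1 Proof of Lemma 7

For standard normal $z$ and $|x|\le1/4$,
$$
\mathbb Ee^{x(z^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}.
$$
Let $b_k$ be $\mathcal F_k$-measurable with $|b_k|\le1$, and put $N=\sum_kb_k(a_k^2/w_k)(z_{k+1}^2-1)$. Successive conditioning gives $\mathbb Ee^{xN}\le e^{2nx^2}$. Markov's inequality with $x=\pm\min(\eta,1)/4$ yields
$$
\mathbb P(|N|>n\eta)\le2e^{-nq/8},\qquad q=\min(\eta,\eta^2).
$$
Since $\varepsilon_k=(a_k^2/w_k)(z_{k+1}^2-1)-(c-\kappa)/w_k$, condition (5) shows that
$$
\Bigl|\frac1n\sum_kb_k\varepsilon_k\Bigr|\le2\eta\quad\text{on }\mathcal E\cap\{|N|\le n\eta\}. \tag{11}
$$

Substituting $y_k=w_k(1+\varepsilon_k)$ in (10) gives
$$
\nabla\ell(\theta^*)=-\frac1n\sum_k\varepsilon_k\frac{a_k}{w_k}X_k,\qquad
\nabla^2\ell(\theta^*)-J=\frac1n\sum_k\varepsilon_k\frac{3a_k^2-c}{w_k^2}X_kX_k^\top .
$$
Apply (11) to the $1+p+p^2\le2p^2$ sequences
$$
1,\qquad
\frac{\sqrt v\,a_kX_{kj}}{Kw_k},\qquad
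\frac{v(3a_k^2-c)X_{kj}X_{kl}}{3K^2w_k^2},
$$
each multiplied by $\mathbf 1\{\|X_k\|_2\le K,\ w_k\ge v\}$. They are $\mathcal F_k$-measurable and bounded by one. Let $\Omega$ be the event that $|N|\le n\eta$ for all of them. The three bounds follow, because $2\eta K/\sqrt v=\alpha\lambda/4$.

Finally, (4) and $n\ge32\log p$ give $nq\ge32\log p$. Hence $\mathbb P(\Omega^c)\le4p^2e^{-nq/8}\le4e^{-nq/16}$. ∎

### B.2 Proof of Lemma 8

Put $\nu=\mu v/K^2$ and $\beta=K\rho/\sqrt v$. For $j\in S$, condition (6) gives $\mu\le Q_{jj}\le2K^2/v+\mu/16$, so $\nu\le3$. The upper limit on $\lambda$ gives
$$
\eta\le\frac{\alpha^2\nu^2}{2^{14}s},\qquad\beta\le\frac{\alpha\nu}{2^{10}\sqrt s}.
$$

Let $\theta\in D$, and let $u$ lie between $a_k$ and $\theta^\top X_k$. Then $|u-a_k|\le\beta\sqrt v$. Since $u\mapsto\sqrt{u^2+c}$ is 1-Lipschitz, $\sqrt V\ge(1-\beta)\sqrt{w_k}$. By (10),
$$
|\phi_k'''(u)|\le6V^{-3/2}+12y_kV^{-5/2}\le(1-\beta)^{-5}v^{-3/2}(18+12\varepsilon_k).
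$$
By Lemma 7, the average of the right side over $k$ is at most $32v^{-3/2}$. The mean value theorem therefore gives
$$
\|(\nabla^2\ell(\theta)-\nabla^2\ell(\theta^*))\Delta\|_\infty
\le\frac{32\beta K^2}{v}\|\Delta\|_2
\le\frac{\alpha\mu}{32\sqrt s}\|\Delta\|_2 .
$$
Lemma 7 and (6) also give
$$
\|(\nabla^2\ell(\theta^*)-Q)\Delta\|_\infty
\le\Bigl(\frac{6\eta K^2}v+\frac{\alpha\mu}{16s}\Bigr)\sqrt s\,\|\Delta\|_2
\le\frac{3\alpha\mu}{32\sqrt s}\|\Delta\|_2 .
$$
Adding the two bounds proves (9). ∎

### B.3 Proof of Corollary 6

We use the following consequence of Merlevède et al. (2009, Theorem 1). Let centered variables $\xi_k$ be bounded by $L$ and have strong mixing coefficients at most $e^{-am}$ at lag $m$, where $a>0$. Then, for $n\ge4$ and $d>0$,
$$
\mathbb P\Bigl(\Bigl|\frac1n\sum_k\xi_k\Bigr|\ge dL\Bigr)\le2\exp\left(-\frac{Cnd^2}{1+d\log^2n}\right),
$$
with $C>0$ depending only on $a$. Mixing coefficients never exceed $1/4$, so any geometric bound implies one of this form.

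Since $\kappa=c$, we have $\mathbb E[\varepsilon_k\mid\mathcal F_k]=0$ and hence $Q=\mathbb EJ$. Fix $j,l$ and set
$$
Y_k=\frac{2a_k^2}{w_k^2}X_{kj}X_{kl}\,\mathbf 1\{\|X_k\|_2\le K\}.
$$
Because $2a_k^2/w_k^2\le1/(2c)$, the tail assumption gives
$$
\Bigl|\frac1n\sum_k\mathbb EY_k-Q_{jl}\Bigr|\le\frac{\alpha\mu}{32s}.
$$
On $\mathcal E$, we have $J_{jl}=n^{-1}\sum_kY_k$. Apply the cited inequality to $Y_k-\mathbb EY_k$ with $L=K^2/c$, so that $dL=\alpha\mu/(32s)$. A union bound over $j,l$ establishes the middle condition of (6) on $\mathcal E$, outside an event of the stated probability. Theorem 4 now applies. ∎

### B.4 Proof of Proposition 3

*Model assumptions.* We have $\|e^{Bt}\|_2=e^{-t}$ and $\|A\|_F=1$, so the stability condition holds with $M=1$ and $\omega=-1$. Also $\mathbb EX_0X_0^\top=I$, $s=\theta_{\min}=1$, and $a_k=X_{k2}=(1-2h)^k\in[-1,1]$.

Negating $\zeta$ and all the $z_k$ negates $X_{k1}$ and leaves $X_{k2}$ and $r_k^2$ unchanged. Hence $Q=\mathbb E\nabla^2\ell(\theta^*)$ has $Q_{12}=0$. By (10),
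$$
Q_{22}=\frac1n\sum_k\frac{a_k^2(c^2-ca_k^2+2a_k^4)}{w_k^3}>0 .
$$
Thus (2) holds with $\alpha=1$.

*A likely event.* We choose $0<m\le1\le K$ so that, for large $n$, the event
$$
\mathcal G=\Bigl\{\max_k\|X_k\|_2\le K,\quad\frac1n\sum_kX_kX_k^\top\succeq mI,\quad\frac1n\sum_kr_k^2\le2\Bigr\}
$$
has probability at least $0.99$. Its last condition holds with probability tending to one, since $r_k^2\le z_{k+1}^2$.

- If $h=1$, then $X_k=((-1)^{k-1}z_k,\,(-1)^k)^\top$ for $k\ge1$. These vectors are independent and their Gram matrix tends to $I$. By the Gaussian tail bound, $m=1/2$ and $K=3\sqrt{\log n}$ suffice.
- If $h=1/n$, the Euler paths converge uniformly in probability on $[0,1]$ to the SDE solution, as they do for any globally Lipschitz coefficients (Kloeden and Platen, 1992, Chapter 10). The second coordinate of the solution is $e^{-2t}$, while the first has positive quadratic variation. They are therefore linearly independent, and the limiting Gram matrix is almost surely positive definite. Fixed $m$ and $K$ suffice.

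*Constants.* Set
$$
c=(60K/m)^2,\qquad\alpha_1=\frac m{9c},\qquad\tau=0,\qquad\lambda=\frac m{27c}.
$$
Then $c\ge9K^2$ and (3) holds. The quantities $K,c,\alpha_1,\lambda$ are constant, or constant multiples of powers of $\log n$. Hence the penalty and sample-size conditions hold for large $n$, and $n\lambda^2\to\infty$.

*Curvature.* On $\mathcal G$, every $\theta\in\mathbb B$ has $u^2\le c/2$ for $u=\theta^\top X_k$. By (10), $\phi_k''(u)\ge2/(9c)-r_k^2/c^2$. Therefore
$$
\nabla^2\ell(\theta)\succeq\Bigl(\frac{2m}{9c}-\frac{2K^2}{c^2}\Bigr)I\succeq\alpha_1I .
$$

*Stationary points.* For every real $u$, (10) gives $u\phi_k'(u)\ge-r_k^2|u|c^{-3/2}$. On $\mathcal G$, any stationary $\theta\in\mathbb R^2$ thus satisfies
$$
0=\langle\nabla\ell(\theta),\theta\rangle+\lambda\|\theta\|_1
\ge(\lambda-2Kc^{-3/2})\|\theta\|_1
=\Bigl(\frac1{27}-\frac1{30}\Bigr)\frac mc\,\|\theta\|_1 .
$$
Hence $\theta=0$. ∎

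## References

J. Beran and M. Schützner. On approximate pseudo-maximum likelihood estimation for LARCH-processes. *Bernoulli*, 15(4):1057–1081, 2009.

J. Chen, N. Shi, and X. Yue. Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907, 2026. Section numbers refer to the version with this title.

C. Francq and J.-M. Zakoïan. Inconsistency of the MLE and inference based on weighted LS for LARCH models. *Journal of Econometrics*, 159:151–165, 2010.

P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

M. Kolar and J. Sharpnack. Variance function estimation in high-dimensions. arXiv:1205.4770, 2012.

Y.-H. Li, J. Scarlett, P. Ravikumar, and V. Cevher. Sparsistency of $\ell_1$-regularized M-estimators. In *AISTATS*, 2015. arXiv:1410.7605.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

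P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45(6):2455–2482, 2017.

F. Merlevède, M. Peligrad, and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections, 2009. arXiv:1202.4777.

B. Poignard. Sparse multivariate ARCH models: Finite sample properties. arXiv:1808.05352, 2018.

P. Ravikumar, M. J. Wainwright, and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics*, 38(3):1287–1319, 2010.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.

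M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.
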